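# Exact Global Kernel Models of Deep Networks: A Classification by Activation, with Optimal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shilton, Gupta, Rana and Venkatesh express a spectrally bounded network of arbitrary topology as an exact bilinear product of weight and data features. Their reproducing kernel Banach space (RKBS) is not reflexive. This paper determines, for all activations and topologies, how good the space can be when both feature maps must be bounded independently of width and input dimension. For activations vanishing at the origin, it can be Hilbert exactly when they are entire, and uniformly convex exactly when they are real-analytic. We also characterize reflexivity. In particular, tanh networks of any depth lie in a uniformly convex RKBS, with a global representer theorem. For tanh and related activations we then compute the least cost of an exact Hilbert model and the optimal exponent for approximate ones. With $K$ hidden tanh layers and unit spectral norms, this exponent is asymptotic to $\pi\sqrt{K/24}$.

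## 1 Introduction

Kernel models replace a neural network by a linear function of fixed features. The exact global model of Shilton et al. [1, Theorem 1] does this without over-parameterization. It writes $f(x;\Theta)=\langle\Psi(\Theta),\phi(x)]_g$ for any feedforward topology, with feature norms controlled by the spectral norms of the weights.

The difficulty lies in the geometry of this model. The metric $g$ is indefinite and in general unbounded, and [1] identifies non-reflexivity as an obstacle to a global representer theorem. Moreover, the pairing is bounded there on single feature vectors, whereas the Rademacher bound [1, Theorem 3] applies the estimate to signed sums, as one could in a Hilbert space. This leaves open which networks have exact models in a Hilbert, uniformly convex or reflexive space.

We answer this question completely, and compute the optimal costs for sigmoidal networks:

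1. **Classification:** for each of these geometries we give a necessary and sufficient condition on the activations. It is the same at every depth and for every topology (Theorem 1).
2. **Uniformly convex model:** one explicit scale of uniformly convex RKBSs serves all real-analytic networks (Theorem 2). The construction gives a representer theorem and, at fixed depth and norm bound, learning in polynomial time.
3. **Optimal costs:** for a class of activations including tanh, arctan and erf, we find the best constant for exact unbiased Hilbert models and the best exponent for approximate models, among all kernels (Theorem 5).

### 1.1 Notation

Unmarked norms are Euclidean for vectors and spectral for matrices. The symbols $\odot$ and $\otimes$ denote Hadamard and tensor products, and $\langle\cdot,\cdot]$ is the pairing of a Banach space with its dual. The $e_i$ are the standard basis vectors, the $\epsilon_i$ are independent uniform signs, and $\mathrm i$ is the imaginary unit.

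A Banach space has *nontrivial type* if $\mathbb E\|\sum\epsilon_iv_i\|\le C(\sum\|v_i\|^r)^{1/r}$ for some $r>1$. It is standard that uniformly convex spaces have this property and that it passes to duals. Constants never depend on widths or input dimension.

## 2 Setting and Assumptions

Fix a directed acyclic graph with input node $-1$, nodes $0,\dots,D-1$ and scalar output node $D-1$. Every node lies on an input-output path. A network is
$$x^{[-1]}=x,\qquad x^{[j]}=\sum_{p\to j}W^{[p,j]}\tau^{[p,j]}(x^{[p]})+b^{[j]},\qquad f(x;\Theta)=x^{[D-1]}.$$
We assume:

1. **Inputs:** $x$ lies in the closed unit ball $\mathbb X$ of $\ell_2$. A network of input dimension $n$ reads the first $n$ coordinates.
2. **Weights and biases:** $\|W^{[p,j]}\|\le\mu$ and $\|b^{[j]}\|\le\mu$. The widths and $n$ are finite but arbitrary.
3. **Activations:** edges leaving the input carry the identity. Every other edge carries a fixed nonconstant function $\mathbb R\to\mathbb R$, applied coordinatewise.

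Write $\mathcal F_\mu$ for this class. Bounding the stacked matrix at each node, as in [1], changes $\mu$ by a factor of at most $\sqrt D$.

**Definition 1.** A *model* of $\mathcal F_\mu$ in a real Banach space $\mathcal B$ is a pair of maps $\Theta\mapsto\Psi(\Theta)\in\mathcal B$ and $x\mapsto\phi(x)\in\mathcal B^*$ such that
$$f(x;\Theta)=\langle\Psi(\Theta),\phi(x)]\tag{1}$$
and the *cost* $\sup\|\Psi\|\cdot\sup\|\phi\|$ is finite. For $\varepsilon\ge0$, let $\Gamma_\mu(\varepsilon)$ be the infimum of the cost over all pairs in Hilbert spaces for which (1) holds with uniform error at most $\varepsilon$.

### 2.1 Related Work - Hilbert Models, Banach Models and Spectral Norms

Zhang, Lee and Jordan [2] embed $\ell_1$-bounded networks with entire activations in a reproducing kernel Hilbert space (RKHS). Bietti and Mairal [3] treat homogenized activations under spectral norms. Vardi, Shamir and Srebro [4] obtain width-free bounds for one hidden layer within the radius of convergence of the activation, and for deep networks of powers. Our construction for entire activations uses the same tensor argument, and we claim no novelty for it. They also show that spectral norms alone give no width-free bound for ReLU, so the ReLU rate stated in [1] cannot hold uniformly in width. Shamir's recent bound for Lipschitz activations [5] assumes bounded Frobenius norms as well.

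Beyond the radius of convergence, Shalev-Shwartz, Shamir and Sridharan [6] approximate one sigmoid neuron at cost polynomial in $1/\varepsilon$. Composing polynomial approximations through $K$ layers, as in [7], gives degree $\log^K(1/\varepsilon)$ and quasi-polynomial cost. We obtain polynomial cost at every depth, with the exact exponent. Deep RKBSs are constructed in [8, 9], and embeddings of classical function spaces in RKHSs are studied in [10].

Our necessity proof follows the spirit of Schoenberg's theorem [11] and of Lafforgue's use of the regularity of matrix coefficients [12]. Its main external input is Pisier's holomorphic semigroup theorem [13]. Shrinking a spectrum by interpolation is a classical idea in multiplier theory [14]. That interpolation preserves uniform convexity is due to Beauzamy [15].

## 3 Regularity of Neural Activations

Call $\tau$ *linearly bounded* if for every $B$ there is an $L$ with $|\tau(z)|\le L|z|$ on $[-B,B]$. With $c_t=\tau(t)/t$, call it *flat* if
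$$\sup_{|z|\le t}|\tau(z)-c_tz|=o(t)\qquad(t\downarrow0).$$
Flatness holds whenever $\tau(0)=0$ and $\tau'(0)$ exists.

Call $\tau$ a *sine mixture* if there is a nonzero positive measure $\nu$ on $[0,\infty)$, with a finite exponential moment, such that
$$\tau(z)=\int\frac{\sin sz}{s}\,d\nu(s).\qquad\text{Its majorant is}\qquad\bar\tau(y)=\int\frac{\sinh sy}{s}\,d\nu(s)\in[0,\infty].$$
Examples are the identity, sin, erf, arctan and $\tanh z=\int_0^\infty\sin(sz)/\sinh(\pi s/2)\,ds$. The majorant of tanh is tan on $[0,\pi/2)$ and is infinite beyond.

If $\bar\tau(y)<\infty$, the integral shows that $\tau$ is holomorphic on $|\operatorname{Im}z|<y$, and there
$$|\operatorname{Im}\tau(z)|\le\bar\tau(|\operatorname{Im}z|).\tag{2}$$
Also $\tau(\mathrm iz)=\mathrm i\bar\tau(z)$ as power series, and $\bar\tau$ has nonnegative coefficients.

## 4 Classification of Global Dual Models

**Theorem 1.** *Fix the graph and the activations. In each row below the statements are equivalent, where those about $\mathcal F_\mu$ and $\Gamma_\mu$ are required for every $\mu>0$.*

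| | $\mathcal F_\mu$ has a model in | $\Gamma_\mu(\varepsilon)$ is | Every activation is |
|---|---|---|---|
| (a) | a Banach space | (no condition) | linearly bounded |
| (b) | a reflexive space | finite for all $\varepsilon>0$ | linearly bounded, continuous and flat |
| (c) | a uniformly convex space | $O(\varepsilon^{-\kappa})$ for some $\kappa$ | real-analytic, with $\tau(0)=0$ |
| (d) | a Hilbert space | $O(\varepsilon^{-\kappa})$ for all $\kappa>0$ | entire, with $\tau(0)=0$ |

*In (c), "uniformly convex" may be replaced by "of nontrivial type".*

The strongest available row is thus (a) for ReLU, (b) for ELU and hard-tanh, (c) for tanh and SiLU, and (d) for erf and GELU. Even infinite differentiability does not give uniform convexity.

Sufficiency is proved in Appendix B and necessity in Appendix C. For sufficiency in (c), we place the neurons in a Banach algebra where their spectra stay near the real axis at all widths, so that a holomorphic functional calculus applies. For necessity, we recover the network from the noise semigroup on the discrete cube.

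### 4.1 Implication: Neural Networks in a Uniformly Convex RKBS

Let $\mathcal H$ be the RKHS of
$$\mathcal K(x,x')=\sum_{n\ge0}\frac{\langle x,x'\rangle^n}{(1+n)^2}.$$
A function $h(x)=\sum_n\langle A_n,x^{\otimes n}\rangle$ satisfies $\|h\|_{\mathcal H}\le\sum_n(1+n)\|A_n\|$. Since $\mathcal K(x,x)<2$, we have $\|h\|_\infty\le\sqrt2\|h\|_{\mathcal H}$.

**Definition 2.** Let $q>2$ and $\theta=2/q$. For bounded $f:\mathbb X\to\mathbb R$ and measurable $h:(0,\infty)\to\mathcal H$, put
$$N_0(h)^2=\int_0^\infty t^{2\theta-2}\|h(t)\|_{\mathcal H}^2\,\frac{dt}t,\qquad N_1(f,h)=\operatorname*{ess\,sup}_{t>0}\,t^\theta\|f-h(t)\|_\infty.$$
The space $\mathcal B_q$ consists of the $f$ for which $\|f\|_{\mathcal B_q}=\inf_h\max\{N_0(h),N_1(f,h)\}$ is finite.

**Theorem 2.** *Each $\mathcal B_q$ is a Banach space with $\|f\|_\infty\le5\|f\|_{\mathcal B_q}$, and its unit ball satisfies*
$$\Big\|\frac{f+f'}2\Big\|_{\mathcal B_q}^q+\Big\|\frac{f-f'}2\Big\|_{\mathcal B_q}^q\le1.\tag{3}$$
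*Suppose the activations are real-analytic and vanish at $0$. For every $\mu$ there are $C,\kappa$ such that, for all $f\in\mathcal F_\mu$ and $\varepsilon\in(0,1]$, some $h\in\mathcal H$ satisfies*
$$\|f-h\|_\infty\le\varepsilon,\qquad\|h\|_{\mathcal H}\le C\varepsilon^{-\kappa}.\tag{4}$$
*For $q>2+2\kappa$, the class $\mathcal F_\mu$ is a bounded subset of $\mathcal B_q$.*

The model (1) is then given by $\Psi(\Theta)=f(\cdot;\Theta)$ and the evaluation functionals $\phi(x)$.

For $v\in\mathcal B_q^*$, let $J(v)$ be the unique element of norm $\|v\|$ with $\langle J(v),v]=\|v\|^2$. The standard Banach representer argument [16] now applies.

**Corollary 3.** *For convex losses $\ell_i:\mathbb R\to[0,\infty)$ and $\lambda>0$, the objective $\sum_{i\le N}\ell_i(f(x_i))+\lambda\|f\|_{\mathcal B_q}^2$ has a unique minimizer in $\mathcal B_q$. It has the form $J(\sum_i\alpha_i\phi(x_i))$.*

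*Proof.* The objective is continuous, coercive and strictly convex on a reflexive space. Its minimizer $f^\star$ has least norm among functions with the same sample values. By Hahn–Banach, $f^\star=J(v)$ for some $v$ vanishing on $\bigcap_i\ker\phi(x_i)$. Such a $v$ lies in the span of the $\phi(x_i)$. ∎

The minimizer need not itself be a network.

### 4.2 Application: Learning Deep Networks with One Kernel

**Corollary 4.** *Assume (4). Then $\mathcal F_\mu$ has Rademacher complexity $O(N^{-1/(2+2\kappa)})$. For any sequence of $N$ inputs and convex $1$-Lipschitz losses, online gradient descent in $\mathcal H$ achieves average regret of the same order against $\mathcal F_\mu$, using $O(N^2)$ kernel evaluations.*

*Proof.* For the ball of radius $R$ in $\mathcal H$, both quantities are at most $R\sqrt{2/N}$; for the regret, use step size $R/\sqrt{2N}$ [17]. Passing to $\mathcal F_\mu$ by (4) adds $\varepsilon$. Take $\varepsilon=N^{-1/(2+2\kappa)}$. ∎

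## 5 Exact Cost of Hilbert Models

Suppose every activation is a sine mixture. Define
$$m^{[-1]}(y)=y,\qquad m^{[j]}(y)=\mu\sum_{p\to j}\bar\tau^{[p,j]}\big(m^{[p]}(y)\big),\qquad m=m^{[D-1]},$$
and let $y_*=\sup\{y\le1:m(y)<\infty\}$, which is positive.

**Theorem 5.** *For sine mixtures on any graph:*

1. *For the unbiased networks in $\mathcal F_\mu$, the least cost of an exact Hilbert model is $m(1)$. No such model exists if $m(1)=\infty$.*
2. *With or without biases,*
$$\kappa_*:=\inf\{\kappa>0:\Gamma_\mu(\varepsilon)=O(\varepsilon^{-\kappa})\}=\frac{\pi}{4\arctan y_*}-1.$$
*The fixed kernel $\mathcal K$ achieves (4) for every $\kappa>\kappa_*$.*

The proof is in Appendix D.

As an example, take $K$ consecutive hidden tanh layers, no biases and $\mu=1$. Then $m$ is the $K$-fold iterate of tan. The optimal exact cost is $\tan1\approx1.56$ for $K=1$ and $\tan\tan1\approx74.7$ for $K=2$. For $K=3$ there is no exact Hilbert model, and $\kappa_*\approx0.178$. Each iteration of arctan adds $2/3+o(1)$ to $y^{-2}$, so $y_*\sim\sqrt{3/(2K)}$ and $\kappa_*\sim\pi\sqrt{K/24}$.

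## 6 Conclusions and Future Directions

The activations alone decide which geometries an exact global model can have at all norm bounds. Depth and topology affect the cost, which Theorem 5 computes for sigmoidal networks. Two questions remain. We have not shown that $q>2+2\kappa_*$ is the best convexity exponent among all Banach models, and Corollary 4 is not claimed to be statistically optimal. It would also be useful to know the growth of $\Gamma_\mu(\varepsilon)$ between rows (b) and (c), for example for ELU.

## A Algebras of Families

To get bounds uniform in width, we treat all networks at once. A *family* is a collection $z=(z_\iota)_{\iota\in I}$ of functions on $\mathbb X$, with values in $\mathbb C$ (a scalar family) or in complex $\ell_2$ (a vector family). Finite vectors are padded with zeros. Let $\|z\|_\infty=\sup_{\iota,x}\|z_\iota(x)\|$, and for $\kappa>0$ define
$$\|z\|_{\rm W}=\inf\Big\{\sum_{n\ge0}(1+n)\sup_\iota\|A_{n,\iota}\|:\ z_\iota(x)=\sum_nA_{n,\iota}x^{\otimes n}\Big\},$$
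$$\|z\|_\kappa=\inf\Big\{\sum_{l\ge0}\max\big(e^l\|z^{(l)}\|_\infty,\ e^{-\kappa l}\|z^{(l)}\|_{\rm W}\big):\ z=\sum_lz^{(l)}\Big\}.$$
Here $\|A_{n,\iota}\|$ is the operator norm on the Hilbert tensor power.

We have $\|z\|_\infty\le\|z\|_\kappa\le\|z\|_{\rm W}$. Both new norms are complete, being quotient norms of $\ell_1$-sums. Reindexing along a map $I'\to I$ increases none of the three norms. Neither does applying linear contractions that depend on $\iota$.

If $\|z\|_\kappa<1$ and $J\ge0$ is an integer, the partial sum $h=\sum_{l\le J}z^{(l)}$ of a suitable decomposition satisfies
$$\|z-h\|_\infty\le e^{-J},\qquad\|h\|_{\rm W}\le e^{\kappa J}.\tag{5}$$
Taking real parts, we see that (4) holds whenever the family $\mathcal F_\mu$ has finite norm $\|\cdot\|_\kappa$.

**Lemma 6.**

1. *If $z$ is a vector family on $I$ and $s$ is a scalar family on $I\times\mathbb N$, then $\|s\odot z\|\le\|s\|\|z\|$ in each of the three norms.*
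2. *$\|z\|_\kappa\le e\,\|z\|_\infty^{\kappa/(1+\kappa)}\|z\|_{\rm W}^{1/(1+\kappa)}$.*
3. *If a sequence of families is bounded in $\|\cdot\|_\kappa$ and tends to zero in $\|\cdot\|_\infty$, then it tends to zero in $\|\cdot\|_{\kappa'}$ for every $\kappa'>\kappa$.*

*Proof.* (1) The uniform norm is clear. Let $A$ have rows $b_k$, let $a_k$ be vectors, and let $T$ be a tensor with rows $T_r$. By Cauchy–Schwarz,
$$\sum_k|\langle a_k\otimes b_k,T\rangle|^2\le\sup_k\|a_k\|^2\sum_r\|AT_r\|^2\le\sup_k\|a_k\|^2\,\|A\|^2\|T\|^2.$$
Since $1+n+n'\le(1+n)(1+n')$, multiplying expansions proves the claim for $\|\cdot\|_{\rm W}$. Multiplying decompositions, and grouping by $l+l'$, proves it for $\|\cdot\|_\kappa$.

(2) Use a single piece, at $l=\lceil(1+\kappa)^{-1}\log(\|z\|_{\rm W}/\|z\|_\infty)\rceil$.

(3) Suppose $\|z\|_\kappa<1$ and $\|z\|_\infty\le e^{-J}$. The sum $h$ in (5) has $\|h\|_\infty\le2e^{-J}$. Apply part 2, with $\kappa'$, to $h$ and to each later piece. Summing gives $\|z\|_{\kappa'}\le Ce^{-J(\kappa'-\kappa)/(1+\kappa')}$. ∎

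The scalar families on $I$ with finite $\|\cdot\|_\kappa$ therefore form a commutative unital Banach algebra $\mathcal A_\kappa(I)$. We use the following elementary consequences of Gelfand theory.

- The spectrum of $z$ is the set of values $\chi(z)$ of the characters $\chi$, and $|\chi(z)|\le\|z\|_\kappa$. Reindexing cannot enlarge the spectrum.
- If $F$ is holomorphic near the spectrum, then $F(z)\in\mathcal A_\kappa(I)$ and $\chi(F(z))=F(\chi(z))$. Evaluations at $(\iota,x)$ are characters, so $F(z)$ is the pointwise composition.
- If $z$ does not depend on $x$, its spectrum is the closure of its range.

## B Construction of the Global Dual Models

Regard $x^{[j]}$ as a vector family indexed by $\Theta$. Let $S^{[j]}$ be the scalar family $\langle u,x^{[j]}\rangle$, indexed by pairs $(\Theta,u)$ with $u$ real and $\|u\|\le1$.

### B.1 Banach and Hilbert Models

If the activations are linearly bounded, induction over the nodes gives a common bound $\|x^{[j]}\|_\infty\le B$. Hence $\ell_\infty(\mathbb X)$, with its evaluation functionals, is a model.

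If $\tau$ is entire and vanishes at $0$, then $\sigma(z)=\tau(z)/z$ is entire. For a vector family $z$ of finite W-norm, the power series shows that the scalar family $(\sigma(z_k))_k$ has finite W-norm. By Lemma 6(1), so does $\tau(z)=\sigma(z)\odot z$. Induction shows that $\mathcal F_\mu$ is bounded in $\mathcal H$.

### B.2 Spectral Bounds for Real-Analytic Activations

**Proposition 7.** *Let $B_j,y_j>0$, with $B_{-1}=1$ and $y_{-1}=y<1$. Put $\mathcal Q_j=\{|\operatorname{Re}z|\le B_j,\ |\operatorname{Im}z|\le y_j\}$. Suppose that each $\tau^{[p,j]}$ is holomorphic near $\mathcal Q_p$ and satisfies, on $\mathcal Q_p$,*
$$|\tau^{[p,j]}(z)|\le L_{pj}|z|,\qquad|\operatorname{Im}\tau^{[p,j]}(z)|\le\lambda_{pj}|\operatorname{Im}z|.$$
*Suppose also that*
$$B_j\ge\mu+\mu\sum_{p\to j}L_{pj}(B_p+y_p),\qquad y_j\ge\mu\sum_{p\to j}\lambda_{pj}y_p.\tag{6}$$
*Then, for all $j$ and all $\kappa>\kappa_0:=\pi/(4\arctan y)-1$, we have $\|x^{[j]}\|_\kappa<\infty$, and the spectrum of $S^{[j]}$ in $\mathcal A_\kappa$ lies in $\mathcal Q_j$.*

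*Proof.* We use induction over the nodes, for all $\kappa>\kappa_0$ simultaneously. The function $\omega(\zeta)=\log\frac{1+\zeta}{1-\zeta}$ maps the unit disc onto the strip $|\operatorname{Im}\omega|<\pi/2$, and $(-1,1)$ onto $\mathbb R$. It satisfies
$$|\operatorname{Im}\omega(\zeta)|=\arctan\frac{2|\operatorname{Im}\zeta|}{1-|\zeta|^2}\ge2\arctan|\operatorname{Im}\zeta|,\tag{7}$$
with equality on the imaginary axis.

**Base case.** The input has finite W-norm. Let $S=S^{[-1]}$ and $\zeta=\chi(S)$ for a character $\chi$. Since $\|S^n\|_{\rm W}\le1+n$, we have $|\zeta|\le1$.

For $0<r<1$ and real $d$, the family $h=\exp(\mathrm id\,\omega(rS))$ has modulus one everywhere. Cauchy's estimates give $\|h\|_{\rm W}\le(1-r)^{-2}e^{\pi|d|/2}$. By Lemma 6(2),
$$e^{-d\operatorname{Im}\omega(r\zeta)}=|\chi(h)|\le C_re^{\pi|d|/(2+2\kappa)}.$$
Let $d\to\pm\infty$, apply (7), and let $r\to1$. This gives $|\operatorname{Im}\zeta|\le\tan\frac{\pi}{4+4\kappa}\le y$.

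**Edge case.** Write $z=x^{[p]}$, and let $\tau,L,\lambda$ belong to the edge $p\to j$. The coordinates of $z$ form a reindexing of $S^{[p]}$. The functional calculus therefore applies to them with $\sigma(z)=\tau(z)/z$. By Lemma 6(1), $\tau(z)=\sigma(z)\odot z$ has finite norm for every $\kappa>\kappa_0$.

It remains to locate the spectrum of $\langle u,\tau(z)\rangle$. For each index $(\Theta,u)$, order the coordinates so that $|u_1|\ge|u_2|\ge\cdots$. Fix an integer $M$, and let $u'$ be $u$ with its first $M$ coordinates set to zero. Put $u_0=\|u'\|$ and $z_0=\langle u',z\rangle/u_0$, with $z_0=0$ if $u_0=0$. Then
$$\langle u,\tau(z)\rangle=\sum_{k=1}^Mu_k\tau(z_k)+\tau'(0)u_0z_0+E_M,\qquad E_M=\langle u',\tau(z)-\tau'(0)z\rangle.\tag{8}$$

The entries of $u'$ are at most $M^{-1/2}$ in modulus, and $|\tau(t)-\tau'(0)t|\le Ct^2$ on $[-B_p,B_p]$. Hence $\|E_M\|_\infty\le CM^{-1/2}\|z\|_\infty^2$. Also $E_M$ is bounded in $\|\cdot\|_{\kappa''}$, uniformly in $M$, for $\kappa_0<\kappa''<\kappa$. Lemma 6(3) gives $\|E_M\|_\kappa\to0$.

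For a character $\chi$, put $\hat u_k=\chi(u_k)$ and $\hat z_k=\chi(z_k)$ for $0\le k\le M$. The vector $\hat u$ is real, with $\|\hat u\|\le1$. For every real unit vector $a$, the family $\sum_{k=0}^Ma_kz_k$ is a reindexing of $S^{[p]}$, so $\sum_ka_k\hat z_k\in\mathcal Q_p$. It follows that
$$\|\operatorname{Re}\hat z\|\le B_p,\qquad\|\operatorname{Im}\hat z\|\le y_p.$$
Apply $\chi$ to (8), use Cauchy–Schwarz and $|\tau'(0)|\le\min(L,\lambda)$, and let $M\to\infty$. We obtain
$$|\chi(\langle u,\tau(z)\rangle)|\le L(B_p+y_p),\qquad|\operatorname{Im}\chi(\langle u,\tau(z)\rangle)|\le\lambda y_p.$$

**Node case.** The family $x^{[j]}$ has finite norm by the triangle inequality. The family $S^{[j]}$ is a sum of $\mu$ times reindexed edge families and the real, $x$-independent family $\langle u,b^{[j]}\rangle$. By (6), every character maps it into $\mathcal Q_j$. ∎

Now let the activations be real-analytic and vanish at $0$. Proceed through the nodes in order. Given $B_p$, choose $\delta_p\in(0,1]$ so that all activations leaving $p$ are holomorphic near the rectangle with half-sides $B_p,\delta_p$. Let $L_{pj}=\lambda_{pj}$ bound their derivatives on it, and set $B_j=\mu+\mu\sum_{p\to j}L_{pj}(B_p+1)$.

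Define $y_j$ by equality in (6). Each $y_j$ is a fixed multiple of $y$, so $y_p\le\delta_p$ for all $p$ when $y$ is small. Proposition 7 and (5) now prove (4).

### B.3 Uniform Convexity

We complete the proof of Theorem 2. For a set of $t\in[1,e]$ of positive measure, $\|h(t)\|_{\mathcal H}\le eN_0(h)$. Thus $\|f\|_\infty\le\sqrt2eN_0+N_1$, and $\|f\|_\infty\le5\|f\|_{\mathcal B_q}$.

Homogeneity and the triangle inequality are immediate. If $\sum_k\|f_k\|_{\mathcal B_q}<\infty$, then $\sum_kf_k$ converges uniformly. The sum of nearly optimal $h_k$ converges in $N_0$ and almost everywhere. Its tails show that $\sum_kf_k$ converges in $\mathcal B_q$, which is therefore complete.

Replacing $h(t)$ by $h(st)$ multiplies $N_0$ by $s^{1-\theta}$ and $N_1$ by $s^{-\theta}$. Optimizing over $s$ gives
$$\|f\|_{\mathcal B_q}\le N_0(h)^\theta N_1(f,h)^{1-\theta}.$$
Let $f,f'$ have norm less than one, with witnesses $h,h'$. Then $\|(f\pm f')/2\|_{\mathcal B_q}^q\le N_0((h\pm h')/2)^2$. The parallelogram law for $N_0$ gives (3), which extends to the closed ball by continuity.

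Finally, let $f\in\mathcal F_\mu$. Take $h(t)=0$ for $t<1$. On $[2^l,2^{l+1})$ take the approximant (4) of accuracy $2^{-(l+1)\theta}$. Then $N_1\le\max(B,1)$ and $\|h(t)\|_{\mathcal H}\le C't^{\theta\kappa}$. So $N_0$ is uniformly bounded when $\theta\kappa<1-\theta$, that is, when $q>2+2\kappa$. ∎

### B.4 Reflexive Models

Let the activations be linearly bounded, continuous and flat. Call a scalar family *approximable* if it is a uniform limit of families of finite W-norm. These families form a uniformly closed algebra. By Weierstrass's theorem, a continuous function of a real approximable family is approximable.

We show by induction that every $S^{[j]}$ is approximable. Only the edge case needs an argument. Let $\|z\|\le B$, and let $|\tau(t)|\le L|t|$ on $[-B,B]$. Given $Q\ge1$, choose $t_0\in(0,B]$ such that $|\tau(s)-c_ts|\le t/Q^2$ whenever $|s|\le t\le t_0$.

For $\|u\|\le1$, the set $J=\{k:Q|u_k|>t_0\}$ has at most $Q^2/t_0^2$ elements. Put $v_k=u_kc_{Q|u_k|}$ if $k\notin J$ and $u_k\ne0$, and $v_k=0$ otherwise. Then $\|v\|\le L$, and for $k\notin J$,
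$$|u_k\tau(z_k)-v_kz_k|\le\begin{cases}u_k^2/Q,&|z_k|\le Q|u_k|,\\2Lz_k^2/Q,&|z_k|>Q|u_k|.\end{cases}$$
Hence $\langle u,\tau(z)\rangle$ is within $(1+2LB^2)/Q$ of $\langle v,z\rangle+\sum_{k\in J}u_k\tau(z_k)$. The latter family is approximable, because $v$ and $J$ depend only on $u$, and $|J|$ is bounded. Letting $Q\to\infty$ completes the induction.

So for every $\varepsilon>0$, the absolutely convex hull of $\mathcal F_\mu$ lies within $\varepsilon$ of a ball of $\mathcal H$. In particular $\Gamma_\mu(\varepsilon)<\infty$. These balls are weakly compact in $\ell_\infty(\mathbb X)$, so the hull is relatively weakly compact by Grothendieck's lemma.

By [18], every relatively weakly compact subset of a Banach space lies in the unit ball of a reflexive space continuously embedded in it. This space, with the evaluation functionals, is the required model. ∎

## C Necessity of the Conditions

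Fix an input-output path through the edge under study, with activations $\tau_1,\dots,\tau_K$ after its first edge. Except in Lemma 8, all weights off this path are zero.

### C.1 Linear Boundedness

Each statement about models or $\Gamma_\mu$ in Theorem 1 implies that $\mathcal F_\mu$ is uniformly bounded.

Suppose $\tau_k$ is not linearly bounded on $[-B,B]$. Then constant vectors $z\mathbf 1$ of norm at most $B$ have images of arbitrarily large norm. To see this, use $\lfloor B^2/z^2\rfloor$ coordinates, or arbitrarily many if $z=0$. A bias supplies such a vector.

Choose $\xi$ with $\tau_{k+1}(\xi)\ne0$. Contractions send our large images to arbitrarily long vectors $\xi\mathbf 1$, whose images are again large. Continuing to the output shows that $\mathcal F_\mu$ is unbounded for $\mu\ge\max(B,1)$. From now on we may assume that all activations are linearly bounded.

### C.2 Continuity and Flatness

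Suppose $\tau=\tau_k$ is discontinuous or not flat. We claim that, for some $\mu$, every finite set $S$ has a network $f_S\in\mathcal F_\mu$ with
$$f_S(e_i)=\mathbf 1[i\in S]\quad\text{for all }i.\tag{9}$$

The first matrix can discard the coordinates outside $S$. Any other activation $\sigma$ passes zero-one vectors unchanged through $v\mapsto\sigma(\xi v)/\sigma(\xi)$, where $\sigma(\xi)\ne0$. It thus suffices to send $e_1,\dots,e_n$ to $1$ and $0$ to $0$ with one hidden $\tau$-layer, using weights bounded independently of $n$.

**Discontinuity at $\xi$.** There are a fixed $c>0$ and, for each $n$, some $|h|\le n^{-1/2}$ with $|\tau(\xi+h)-\tau(\xi)|\ge c$. Use
$$v\mapsto\frac{\tau(\xi+h\sum_iv_i)-\tau(\xi)}{\tau(\xi+h)-\tau(\xi)}.$$

**Failure of flatness.** Suppose first that $|\tau(z_1)+\tau(z_2)+\tau(z_3)|\le\eta t$ for all triples in $[-t,t]$ with sum zero. The function $\rho(z)=\tau(z)-c_tz$ vanishes at $0$ and $t$. It satisfies $|\rho(z)+\rho(-z)|\le\eta t$, and it is additive on $[0,t]$ up to an error $2\eta t$.

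Let $M=\sup_{[0,t]}|\rho|$. Doubling gives $|\rho|\le M/2+\eta t$ on $[0,t/2]$. The reflection $z\mapsto t-z$ gives $|\rho|\le M/2+3\eta t$ on $[t/2,t]$. Hence $M\le6\eta t$, and $|\rho|\le7\eta t$ on $[-t,t]$.

Since $\tau$ is not flat, there are therefore $c>0$ and arbitrarily small $t$ having a zero-sum triple in $[-t,t]$ with $|\sum_a\tau(z_a)|\ge ct$. Take such a $t\le3^{-n/2}$, and a multiple $r$ of $3^n$ with $1\le rt^2\le2$.

Let the $r$ rows of $V$ run equally often through the vectors $(z_{a_1},\dots,z_{a_n})$, $a\in\{1,2,3\}^n$. The columns of $V$ are orthogonal, so $\|V\|\le\sqrt2$. Moreover
$$r^{-1/2}\mathbf 1^\top\tau(Ve_i)=\frac{\sqrt r}3\sum_a\tau(z_a)$$
does not depend on $i$ and has modulus at least $c/3$. Dividing by it proves (9).

**Consequences.** In a reflexive model, pass to weakly convergent subsequences of the weight features of $f_{\{1,\dots,n\}}$ and of $\phi(e_i)$. By (9), the pairing of the two limits equals both $0$ and $1$, according to the order of the limits. This is impossible.

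Also, (9) gives $\mathbb E\sup_fN^{-1}\sum_{i\le N}\epsilon_if(e_i)\ge1/2$ for all $N$. This quantity is at most $\varepsilon+\Gamma_\mu(\varepsilon)/\sqrt N$, so $\Gamma_\mu(1/4)=\infty$. It would tend to zero under a model of nontrivial type, by the type inequality in the dual.

This proves row (b), and allows us to assume continuity in rows (c) and (d).

### C.3 Holomorphic Extension of Networks

Define the lens $\Lambda_\alpha=\{|\zeta|<1:|\operatorname{Im}\omega(\zeta)|<\alpha\}$.

**Lemma 8.** *Let the activations be continuous. The networks $g\in\mathcal F_\mu$ of input dimension one extend holomorphically, with a common bound, to:*

1. *a fixed domain containing $(-1,1)$, if $\mathcal F_\mu$ has a model of nontrivial type;*
2. *each $\Lambda_\alpha$ with $\alpha<\pi/(2+2\kappa)$, if $\Gamma_\mu(\varepsilon)=O(\varepsilon^{-\kappa})$.*

*If there is an exact Hilbert model, the absolute sum of the Taylor coefficients of $g$ is at most its cost. The same statements hold for the unbiased class.*

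*Proof.* For $w\in\{\pm1\}^n$, the function $x\mapsto g(\langle w,x\rangle/\sqrt n)$ belongs to the same class. Let $\Psi_w$ be its weight feature, and put $\phi_v=\phi(v/\sqrt n)$ for $v\in\{\pm1\}^n$. Let $T_\zeta$ multiply the Walsh coefficient at each set $S$ by $\zeta^{|S|}$. Define the polynomial
$$G_n(\zeta)=\mathbb E_v\langle(T_\zeta\Psi)_v,\phi_v]=\sum_S\zeta^{|S|}\langle\hat\Psi(S),\hat\phi(S)].$$

For $\zeta\in[-1,1]$ we have $(T_\zeta\Psi)_v=\mathbb E\Psi_{v\odot\xi}$, where the $\xi_i$ are independent signs of mean $\zeta$. In an exact model, therefore,
$$G_n(\zeta)=\mathbb E\,g\Big(\frac1n\sum_i\xi_i\Big).$$
These are the Bernstein polynomials of $g$, and they converge to it uniformly on $[-1,1]$.

In a Hilbert space, Cauchy–Schwarz and Parseval bound the absolute coefficient sum of $G_n$ by the cost. Vitali's theorem and Fatou's lemma give the assertion about Taylor coefficients.

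(1) We use Pisier's theorem [13]: *if $\mathcal B$ has nontrivial type, there are $\alpha>0$ and $M$ such that $\|T_{e^{-z}}\|\le M$ on $L_2(\{\pm1\}^n;\mathcal B_{\mathbb C})$ for all $n$ and all $|\arg z|<\alpha$.* Here $\mathcal B_{\mathbb C}$ is the complexification.

Since $T_{-1}$ is an isometry, the $G_n$ are uniformly bounded on $\{0\}\cup\{\pm e^{-z}:|\arg z|<\alpha\}$. This set contains a disc about zero. It is open and connected, and contains $(-1,1)$. Apply Vitali's theorem.

(2) Use a Hilbert pair of error $e^{-l}$, and take $n$ large. This gives a polynomial $P_l$ with $|P_l-g|\le2e^{-l}$ on $[-1,1]$ and $|P_l|\le Ce^{\kappa l}$ on the unit disc. The three-lines theorem, in the coordinate $\omega$, yields
$$|P_{l+1}-P_l|\le C'\exp\big(-l\,[1-(1+\kappa)2\alpha/\pi]\big)\quad\text{on }\Lambda_\alpha.$$
Sum over $l$. ∎

### C.4 From Networks to Activations

A *chain* is a composition of consecutive activations on our path, with arbitrary scalar affine maps before, between and after them. Nonconstant chains exist along every part of the path, because an affine map can send two distinct numbers to any prescribed pair.

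Assume that each $\mathcal F_\mu$ has a model of nontrivial type or polynomially growing $\Gamma_\mu$. Rescale the input and apply Lemma 8. For every $T$, full chains with bounded coefficients then extend, with a common bound, to a common complex neighbourhood of $[-T,T]$. Under the growth condition of row (d) they extend to $|z|<T$, since $\Lambda_\alpha$ contains $|\zeta|\le1/2$ when $\alpha$ is near $\pi/2$.

**Real-analyticity.** Let $Q$ be a chain along an initial part of the path, and $P$ a nonconstant chain along the rest. For $\eta\in C_c^\infty(\mathbb R)$, the function
$$(P*\eta)(Q(z))=\int P(Q(z)-b)\,\eta(b)\,db$$
is real-analytic, by Vitali's theorem applied to Riemann sums.

Given $z_0$, choose $\eta$ with $(P*\eta)'(Q(z_0))\ne0$. By the inverse function theorem, $Q$ is smooth near $z_0$. There
$$Q'=\frac{((P*\eta)\circ Q)'}{(P*\eta')\circ Q}$$
is a ratio of analytic functions with nonzero denominator. So every initial chain is real-analytic.

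In particular, there is a chain $R$ through $\tau_1,\dots,\tau_{k-1}$ with $R(0)=0$ and $R'(0)\ne0$. Composing the analytic function $\tau_k(R(z)+b)$ with the local inverse of $R$ shows that $\tau_k$ is analytic at $b$. This proves row (c).

**Entire extension.** Assume the growth condition of row (d), which any exact Hilbert model implies. All activations are now real-analytic, so there is a chain $P$ through $\tau_{k+1},\dots,\tau_K$ with $P'(0)\ne0$.

Fix $c>0$ and write $Q(z)=\tau_k(cR(z))=\sum_{n\ge1}q_nz^n$ near zero. For $a\in[-1,1]$, the functions $P(aQ(z))$ extend to $|z|<T$ with a common bound $M_T$.

For $n\ge1$, their $n$th Taylor coefficient is a polynomial in $a$ of degree at most $n$. It is bounded by $M_TT^{-n}$ on $[-1,1]$, and its linear coefficient is $P'(0)q_n$. Bernstein's inequality for polynomials gives
$$|P'(0)q_n|\le nM_TT^{-n}.$$
Since $T$ is arbitrary, $Q$ is entire.

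Let $R^{-1}$ be holomorphic on the disc of radius $\rho$ about zero. Near zero, $\tau_k(z)=Q(R^{-1}(z/c))$, so the Taylor series of $\tau_k$ has radius at least $c\rho$. As $c$ is arbitrary, the real-analytic function $\tau_k$ is entire. This completes the proof of Theorem 1. ∎

## D Proof of the Exact Costs

Let $g$ be the unbiased network with all widths one and all weights equal to $\mu$. By Section 3, $g(\mathrm i\zeta)=\mathrm i\,m(\zeta)$ as power series. The series $m$ has nonnegative coefficients. By Tonelli's theorem its sum at $y\ge0$ is the value $m(y)$ of Section 5, whether finite or not.

**Exact models.** The absolute coefficient sum of $g$ is $m(1)$, so Lemma 8 gives the lower bound.

Conversely, suppose $m(1)<\infty$. Drop the factor $1+n$ from the W-norm; Lemma 6(1) remains true. Expanding each activation in its absolutely convergent Taylor series shows, by induction, that the unbiased family $x^{[j]}$ has an expansion of norm at most $m^{[j]}(1)$. Thus
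$$f(x;\Theta)=\sum_n\langle A_n(\Theta),x^{\otimes n}\rangle,\qquad\|A_n(\Theta)\|\le a_n,\qquad\sum_na_n\le m(1).$$
The features $\Psi(\Theta)=(A_n(\Theta)/\sqrt{a_n})_n$ and $\phi(x)=(\sqrt{a_n}\,x^{\otimes n})_n$, with zero terms omitted, have cost at most $m(1)$.

**Upper bound on the exponent.** Fix $y<y'<y_*$ and put $y_j=m^{[j]}(y)$. On every edge, $y_p<m^{[p]}(y')$ and $\bar\tau^{[p,j]}(m^{[p]}(y'))<\infty$. So the activation is holomorphic near the strip $|\operatorname{Im}z|\le y_p$.

By (2) and the convexity of the majorant, we may take $\lambda_{pj}=\bar\tau^{[p,j]}(y_p)/y_p$. The second condition in (6) then holds with equality. Choose $L_{pj}$ and $B_j$ successively to satisfy the other hypotheses. Proposition 7 gives (4) for all $\kappa>\pi/(4\arctan y)-1$. Let $y\uparrow y_*$.

**Lower bound on the exponent.** Suppose $\Gamma_\mu(\varepsilon)=O(\varepsilon^{-\kappa})$, even just for the unbiased class. By Lemma 8(2) and (7), $g$ is holomorphic along the segment
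$$\Big\{\mathrm iy:\ 0\le y<\tan\frac{\pi}{4+4\kappa}\Big\}.$$
By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at that radius on the positive axis. Applied to $m$, this gives $y_*\ge\tan\frac{\pi}{4+4\kappa}$. Equivalently, $\kappa\ge\pi/(4\arctan y_*)-1$. ∎
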